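\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Safeguarded Stochastic Polyak Step Sizes via Constant Step Sizes:\\
A Short Proof Without Squared Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On convex Lipschitz problems, the safeguarded stochastic Polyak step size (SPS$_{safe}$) of Oikonomou and Loizou brings the stochastic subgradient method to a neighborhood of the optimum at rate $\mathcal{O}(T^{-1/2})$. The existing proof substitutes the step size into the distance recursion, bounds the squared optimality gaps, and then removes the squares. We give a shorter proof, with the same assumptions and constants, that does none of these three things. The step size lies at a known distance from the vertex of a parabola, so up to an additive error it satisfies the one-step inequality of \emph{every} constant step size at once. The theorem is then the textbook constant-step bound, with the constant chosen afterwards. The same argument covers time-varying safeguards and momentum. It also supplies a boundary term that is missing from the published Ces\`aro bound for momentum.
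\end{abstract}

\section{Introduction}

The subgradient method with a constant step size has one of the shortest analyses in stochastic optimization \citep{nemirovski2009}. One expands a squared distance, applies convexity and sums. The resulting inequality is linear in the sampled loss, so taking expectations requires no further work.

Polyak-type step sizes \citep{polyak1969,loizou2021} are computed from the sampled loss and need less tuning. Their non-smooth analysis usually takes a longer route, through an inequality that is quadratic in the loss. We show that the constant-step analysis is enough for the safeguarded rule of \citet{ol2026}.

\paragraph{Problem Setup and Main Algorithms.}
Let $f=\frac1n\sum_{i=1}^n f_i$ have a minimizer $x^*$, where each $f_i:\R^d\to\R$ is convex, $G$-Lipschitz and bounded below by a known number $\ell_i^*$. Fix $x^0\in\R^d$ and a safeguard $M>0$. At iteration $t$, draw $i=i_t$ uniformly and independently of the past, and take $g_i^t\in\partial f_i(x^t)$. The \emph{Stochastic Subgradient Method} with step size SPS$_{safe}$ is
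\begin{equation}\label{eq:ssm}
x^{t+1}=x^t-\gamma_tg_i^t,\qquad
\gamma_t=\frac{f_i(x^t)-\ell_i^*}{\max\{\|g_i^t\|^2,M\}}.\tag{SSM}
\end{equation}
Its momentum version, the \emph{Iterate Moving Average}, has deterministic parameters $\lambda_t\ge0$ and starts from $z^0=x^{-1}=x^0$. With $[u]_+=\max\{u,0\}$, it reads
\begin{equation}\label{eq:ima}
\begin{gathered}
z^{t+1}=z^t-\eta_tg_i^t,\qquad
x^{t+1}=\frac{\lambda_{t+1}x^t+z^{t+1}}{\lambda_{t+1}+1},\\
\eta_t=\frac{[f_i(x^t)-\ell_i^*+\lambda_t\langle g_i^t,x^t-x^{t-1}\rangle]_+}{\max\{\|g_i^t\|^2,M\}}.
\end{gathered}\tag{IMA}
\end{equation}

\paragraph{Prior Results and Proofs.}
Without a safeguard, the $\mathcal{O}(T^{-1/2})$ rate was proved under interpolation by \citet{loizou2021}, and with known values $f_i(x^*)$ by \citet{garrigos2023} and \citet{gower2025}. The main theorem of \citet[Theorem~3.1]{ol2026} gives this rate for \ref{eq:ssm}, up to a neighborhood, with neither requirement. \citet{oikonomou2025sf} extend it to Schedule-Free SGD. The shortest proof we know is the original one, given in Appendix~B.2 of \citet{ol2026} and repeated in condensed form for their Theorem~E.1. Table~\ref{tab:proofs} compares it with ours.

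\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{ol2026} & This work\\
\midrule
\multicolumn{3}{l}{\textit{Stochastic Subgradient Method}}\\
\midrule
Treatment of $\gamma_t$ & substitute, expand, regroup & compare with a constant\\
Quantity that is summed & squared gap & gap\\
Jensen's inequality for the square & twice & not used\\
Free parameter to choose & none & one, at the end\\
\midrule
\multicolumn{3}{l}{\textit{IMA (Momentum)}}\\
\midrule
One-step bound & separate computation & reused\\
Imported lemmas & two & none\\
\bottomrule
\end{tabular}
\caption{Where the two proofs differ. Both expand a squared distance, telescope, and use convexity of $f$ to pass to the averaged iterate.}
\label{tab:proofs}
\end{table}

\subsection{Main Contributions}

\paragraph{$\diamond$ A shorter proof of the main theorem.}
We prove the guarantee for \ref{eq:ssm} at full strength (Theorem~\ref{thm:main}). The complete proof is in Appendix~\ref{app:main}. It consists of three one-line displays and cites no other result.

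\paragraph{$\diamond$ One argument for the variants.}
The same proof handles time-varying safeguards, and needs only a second-moment bound on the subgradients (Corollary~\ref{cor:varying}). Redefining one quantity gives the bounds for momentum (Theorem~\ref{thm:ima}), one of which corrects the published statement (Remark~\ref{rem:boundary}).

\section{Safeguarded Step Sizes as Near-Minimizers}

We write
\begin{equation}\label{eq:notation}
a_t=f_i(x^t)-f_i(x^*),\qquad s_t=f_i(x^*)-\ell_i^*\ge0,\qquad D_t=\max\{\|g_i^t\|^2,M\}
\end{equation}
for the sampled gap, the slack in the lower bound, and the safeguarded denominator. Let $\Delta_t=\|x^{t+1}-x^*\|^2-\|x^t-x^*\|^2$.

A step of size $\gamma\ge0$ increases the squared distance to $x^*$ by at most $D_t\gamma^2-2a_t\gamma$. This parabola is smallest at $a_t/D_t$. The safeguarded step $\gamma_t=a_t/D_t+s_t/D_t$ misses that point by $s_t/D_t$, which costs $s_t^2/D_t\le s_t^2/M$. Therefore
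\[
\Delta_t\le D_th^2-2a_th+s_t^2/M\qquad\text{for every }h\in\R.
\]
The algorithm does not use $h$, so we may choose it in terms of unknown quantities, including the error that we want to bound.

\subsection{Theoretical Comparison with Closely Related Works}

The closest earlier arguments rest on the following one-step inequalities.
\begin{itemize}
\item \citep{polyak1969,hazan2019,gower2025}: The exact Polyak step minimizes the unsafeguarded parabola over $\gamma\ge0$. Evaluating the minimum gives $\Delta_t\le-[a_t]_+^2/\|g_i^t\|^2$. We take this classical description of the step as our starting point, but never evaluate the minimum.
\item \citep{ol2026}: For \ref{eq:ssm}, $\Delta_t\le-a_t^2/\max\{G^2,M\}+s_t^2/M$. The square is then removed by Jensen's inequality, first over the sample and then over the trajectory.
\item \citep{schaipp2026}: The Polyak step capped at $\alpha$ obeys the constant-step inequality $\Delta_t\le\alpha^2\|g_i^t\|^2-2\alpha a_t$. Theorem~3 of \citet{orabona2025} contains a bound of the same kind. In both, the constant is the cap used by the algorithm. SPS$_{safe}$ has no cap, and our constant is free.
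\end{itemize}
Our inequality is a dual form of the second one, which it implies on minimizing over $h$ separately for each sample and iteration. The simplification is to keep a single $h$ and optimize it once, after averaging. Tuning a step size that appears only in the analysis is a familiar device in online learning, for example in the Perceptron mistake bound \citep{shalev2012}.

\section{Convergence Analysis}

We now state the results. They are proved in Appendix~\ref{app:proofs}.

\paragraph{Variance measure and notation.}
As in \citet{ol2026}, let $\sigma^2=(\E_i[(f_i(x^*)-\ell_i^*)^2])^{1/2}$. For $T\ge1$, put
\[
K=\max\{G^2,M\},\qquad R=\|x^0-x^*\|,\qquad
\overline{x}^T=\frac1T\sum_{t=0}^{T-1}x^t,\qquad
\rho_T=\sqrt{K\left(\frac{R^2}{T}+\frac{\sigma^4}{M}\right)}.
\]

\subsection{Stochastic Subgradient Method}

\begin{theorem}[{\citealp[Theorem~3.1]{ol2026}}]\label{thm:main}
The iterates of \ref{eq:ssm} satisfy
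\[
\E[f(\overline{x}^T)-f(x^*)]\le\rho_T\le
\frac{\sqrt{\max\{G^2,M\}}\,\|x^0-x^*\|}{\sqrt T}
+\sqrt{\frac{\max\{G^2,M\}}{M}}\,\sigma^2.
\]
\end{theorem}

The right-hand side is the published bound. The intermediate bound $\rho_T$ also appears inside the original proof. Since $D_t$ enters our inequality linearly, an upper bound on its mean is enough.

\begin{corollary}[Time-varying safeguard]\label{cor:varying}
Drop the Lipschitz assumption, and replace $M$ in \ref{eq:ssm} by a random $M_t$, which may depend on the current sample. Suppose that $M_t\ge m>0$ and $\E[\max\{\|g_i^t\|^2,M_t\}]\le K'$ for all $t$, where $m$ and $K'$ are constants. Then
\[
\E[f(\overline{x}^T)-f(x^*)]\le\frac{\sqrt{K'}\,R}{\sqrt T}+\sqrt{\frac{K'}{m}}\,\sigma^2.
\]
\end{corollary}

For $G$-Lipschitz losses and $M_t\le M_{\max}$, the choice $K'=\max\{G^2,M_{\max}\}$ gives Theorem~E.1 of \citet{ol2026}. For fixed $M$ and $G_i$-Lipschitz losses $f_i$, one may take the average $K'=\frac1n\sum_i\max\{G_i^2,M\}$ in place of the worst case.

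\subsection{Iterate Moving Average (Momentum)}

Let $g^t\in\partial f(x^t)$ be the conditional mean of $g_i^t$ given the past. The corresponding expected Bregman divergence is
\[
\beta_t=\E\bigl[f(x^{t-1})-f(x^t)-\langle g^t,x^{t-1}-x^t\rangle\bigr]\ge0.
\]

\begin{theorem}\label{thm:ima}
The iterates of \ref{eq:ima} satisfy the following.
\begin{enumerate}
\item[(i)] If $\lambda_t=t$, then
\[
\E[f(x^{T-1})-f(x^*)]+\frac1T\sum_{t=0}^{T-1}t\beta_t\le\rho_T.
\]
\item[(ii)] If $(\lambda_t)_{t\ge1}$ is non-increasing, then
\[
\E[f(\overline{x}^T)-f(x^*)]+\frac1T\sum_{t=0}^{T-1}\lambda_t\beta_t
\le\rho_T+\frac{\lambda_1(f(x^0)-f(x^*))}{T}.
\]
\end{enumerate}
\end{theorem}

Part (i) gives Theorem~3.6 of \citet{ol2026}. Part (ii) gives their Theorem~3.5 with an additional $\mathcal{O}(1/T)$ term.

\begin{remark}[The additional term is needed]\label{rem:boundary}
Take $n=d=1$, $f(x)=|x|$, $\ell_1^*=0$, $G=M=1$, $x^0=1$, $\lambda_t\equiv1$ and $T=2$. Then $\sigma^2=0$, $\eta_0=1$, $z^1=0$ and $x^1=1/2$. Hence $f(\overline{x}^2)-f(x^*)=3/4$, which exceeds the published bound $1/\sqrt2$. The original proof omits an initial term when it sums by parts. This affects neither Theorem~\ref{thm:main} nor the last-iterate bound.
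\end{remark}

\section{Conclusion and Future Directions}

At a cost of $s_t^2/M$ per iteration, SPS$_{safe}$ inherits the one-step bound of every constant step size. This accounts for its guarantees with and without momentum. Other Polyak-type rules, including the preconditioned ones of \citet{oikonomou2025sf}, are also derived by minimizing a parabola, and the same comparison may be useful in their analysis.

\appendix
\part*{Supplementary Material}

\section{Proofs}\label{app:proofs}

We use the notation \eqref{eq:notation}. Convex functions on $\R^d$ and their subgradients are bounded on bounded sets. By induction, the first $T$ steps therefore stay in a deterministic bounded set, and all expectations below are finite.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $q(\gamma)=D_t\gamma^2-2a_t\gamma$. Since $\gamma_t\ge0$, and $\langle g_i^t,x^t-x^*\rangle\ge a_t$ by convexity,
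\begin{equation}\label{eq:expand}
\|x^{t+1}-x^*\|^2-\|x^t-x^*\|^2
=\gamma_t^2\|g_i^t\|^2-2\gamma_t\langle g_i^t,x^t-x^*\rangle\le q(\gamma_t).
\end{equation}
The step $\gamma_t$ lies at distance $s_t/D_t$ from the vertex $a_t/D_t$ of the parabola $q$. So, for every constant $h$,
\begin{equation}\label{eq:vertex}
q(\gamma_t)=\min q+s_t^2/D_t\le D_th^2-2a_th+s_t^2/M.
\end{equation}
Average over $t<T$ and take expectations. The distances telescope, $\E D_t\le K$ and $\E s_t^2=\sigma^4$. With $\varepsilon=\frac1T\sum_{t<T}\E a_t$, this gives
\begin{equation}\label{eq:sum}
2\varepsilon h-Kh^2\le R^2/T+\sigma^4/M.
\end{equation}
Taking $h=\varepsilon/K$ yields $\varepsilon\le\rho_T\le\sqrt{K/T}\,R+\sqrt{K/M}\,\sigma^2$. Finally, $\E a_t=\E[f(x^t)-f(x^*)]$ because $i_t$ is independent of $x^t$, so $\E[f(\overline{x}^T)-f(x^*)]\le\varepsilon$ by convexity.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:varying}}

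\begin{proof}
The proof above uses only three properties of $D_t$: $D_t\ge\|g_i^t\|^2$, $D_t\ge M$ and $\E D_t\le K$. It makes no other use of Lipschitz continuity. These properties hold for $D_t=\max\{\|g_i^t\|^2,M_t\}$, with $m$ and $K'$ in place of $M$ and $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ima}}

The modified gap below and its expression through $\beta_t$ are due to \citet{gower2025}.

\begin{proof}
The update gives $z^t=x^t+\lambda_t(x^t-x^{t-1})$. Redefine
\[
a_t=f_i(x^t)-f_i(x^*)+\lambda_t\langle g_i^t,x^t-x^{t-1}\rangle.
\]
Then $\langle g_i^t,z^t-x^*\rangle\ge a_t$ by convexity, and $\eta_t=[a_t+s_t]_+/D_t$. For every $h\ge0$,
\[
\|z^{t+1}-x^*\|^2-\|z^t-x^*\|^2\le D_th^2-2a_th+s_t^2/M.
\]
Indeed, if $\eta_t>0$, this is \eqref{eq:expand}--\eqref{eq:vertex} applied to $z^t$ and $\eta_t$. If $\eta_t=0$, the left side is zero and $a_t\le-s_t\le0$, so the right side is nonnegative. Thus \eqref{eq:sum} holds for $h\ge0$ with $\varepsilon=\frac1T\sum_{t<T}\E a_t$, and $h=[\varepsilon]_+/K$ gives $\varepsilon\le\rho_T$.

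It remains to compute $\varepsilon$. Put $\delta_t=\E[f(x^t)-f(x^*)]\ge0$. Conditioning on the past and using the definition of $\beta_t$, we get
\[
\E a_t=\delta_t+\lambda_t(\delta_t-\delta_{t-1})+\lambda_t\beta_t.
\]

(i) For $\lambda_t=t$, the first two terms equal $(t+1)\delta_t-t\delta_{t-1}$. Their sum over $t<T$ is $T\delta_{T-1}$, so the left side of (i) equals $\varepsilon$.

(ii) The middle term vanishes at $t=0$, and for $t\ge1$ it is at least $\lambda_{t+1}\delta_t-\lambda_t\delta_{t-1}$. Its sum over $t<T$ is therefore at least $-\lambda_1\delta_0$. Hence
\[
\frac1T\sum_{t<T}(\delta_t+\lambda_t\beta_t)\le\rho_T+\frac{\lambda_1\delta_0}{T},
\]
and convexity of $f$ gives (ii).
\end{proof}

\end{document}
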